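\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}[section]
\newtheorem{rem}{Remark}

\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Car}{\mathsf{C}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The exact optimal Fisher information for a controlled second order system observed in fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controlled damped oscillator with unknown stiffness is observed in fractional noise, and the input is subject to an energy constraint. For every Hurst index $H\in(0,1)$ we find the limit of the maximal Fisher information per unit time, through an explicit equation in $4\times4$ matrices, and an input which attains it. Cai and Lv stated that this limit equals the white noise constant. We show that it is strictly larger for every $H\neq1/2$ when the oscillator has no resonance, and exactly beyond a critical Hurst index when it has one. The gain is unbounded as $H\to0$ or $H\to1$. A two-stage estimator attains the new constant, and no feedback design does better.
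\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Historical survey}

The choice of an input for the identification of a linear system is a classical problem (see \cite{GP,Meh}). For observations in white noise, Ovseevich, Khasminskii and Chow \cite{OKC} solved its large time version. The best input is a harmonic at the frequency where the transfer function is most sensitive to the parameter, and an adaptive procedure attains the corresponding bound.

For fractional noise, first order systems were studied by Brouste, Kleptsyna and Popier \cite{BKP} and by Brouste and Cai \cite{BC}. Cai and Lv \cite{CL} treated the second order system considered here, and Cai and Zhang \cite{CZ} later used the same method for mixed fractional noise. In these works the stated optimal information does not depend on the Hurst index.

There was a sign that this cannot be the whole answer. Bercu, Coutin and Savy \cite{BCS} found that the domain of the limiting Laplace transform of the energy of the fractional Ornstein--Uhlenbeck process does depend on $H$. Their result is not about design, but it corresponds to the first order case of our formula (see Remark~\ref{rem:general}).

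In this paper we solve the design problem of \cite{CL}, with the same constraint and the same criterion, for all $H\in(0,1)$. The constants of \cite[Theorems 1 and 3]{CL} turn out to be optimal among inputs whose energy is spread out in time, but in general not in the whole admissible class. We obtain the true optimum, and we determine exactly when it is larger.

Several of our tools are borrowed. The equivalence of the Cameron--Martin norms of the fractional Brownian motion and of the Riemann--Liouville process is known (see \cite[Theorem 5.4]{Pic}); we need an exact form of it. The calculus of polynomials in two variables is that of Willems and Trentelman \cite{WT}. The condition we obtain has the form of the coupling conditions of $H_\infty$ control \cite{DGKF,KNP}. The scheme of a short first stage followed by one Newton--Raphson step comes from \cite{OKC,CL}.

The model is described below and the results are stated in Section 2. Section 3 transforms the model and deduces the theorems from three lemmas, which are proved in Section 4.

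\subsection{The Model And Statement Of The Problem}

The signal $x$ and the observation $Y$ satisfy, in integral form,
\begin{equation}\label{model}
\left\{\begin{array}{rcll}
x''+kx'+\vartheta x&=&u(t),& x(0)=x'(0)=0,\\[.1cm]
dY_t&=&x(t)\,dt+dV^H_t,& Y_0=0.
\end{array}\right.
\end{equation}
Here $V^H$ is a normalized fractional Brownian motion with known index $H\in(0,1)$, the constant $k>0$ is known, and $\vartheta>0$ is to be estimated from $(Y_t,\,t\le T)$. Throughout,
$$
\alpha=H-\tfrac12,\qquad c=\cos\pi H,\qquad \sigma=\sin \pi H .
$$
As in \cite{CL}, put
$$
\kappa_H=2H\Gamma(\tfrac32-H)\Gamma(\tfrac12+H),\quad
\lambda=\frac{H\Gamma(3-2H)\Gamma(H+\frac12)}{2(1-H)\Gamma(\frac32-H)},\quad
w_H(t)=\frac{t^{2-2H}}{2\lambda(2-2H)},
$$
and $k_H(t,s)=\kappa_H^{-1}s^{-\alpha}(t-s)^{-\alpha}$. With an input $u$ we associate
\begin{equation}\label{utof}
v(t)=\frac{d}{dw_H(t)}\int_0^tk_H(t,s)u(s)\,ds,\qquad f(t)=v(t)\sqrt{w_H'(t)},
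\end{equation}
and we call $f$ the \emph{normalized form} of $u$. The class $\mathcal U_T$ of admissible inputs is defined by
\begin{equation}\label{constraint}
\int_0^T|v(t)|^2dw_H(t)=\int_0^T|f(t)|^2dt\le T .
\end{equation}
Let $\cI_T(\vartheta,u)$ be the Fisher information and let
$$
\cJ_T(\vartheta)=\sup_{u\in\mathcal U_T}\cI_T(\vartheta,u).
$$
We use real inputs. The complex inputs allowed in \cite{CL} give the same supremum, because $\cJ_T/T$ is the squared norm of a real operator (see \eqref{JT}).

The problem is to find $\lim \cJ_T(\vartheta)/T$, an input which attains this limit, and an estimator $\widehat\vartheta_T$ such that, for a given compact $\K\subset(0,\infty)$,
\begin{equation}\label{asymp}
\sup_{\vartheta\in\K}\cJ_T(\vartheta)\,\Es_\vartheta(\widehat\vartheta_T-\vartheta)^2=1+o(1),\qquad T\to\infty .
\end{equation}

\section{Main Result}

We first give a formula valid for all values of the parameters. We then treat the two cases of \cite{CL} separately, and finally the estimation problem.

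\subsection{The optimal information}

Let $p(s)=s^2+ks+\vartheta$ and $P=p^2$, and let $g$ be the function with Laplace transform $1/P$. The white noise constant is
\begin{equation}\label{white}
\cI(\vartheta)=\max_{\omega\in\R}\frac1{|P(i\omega)|^{2}}=
\begin{cases}\vartheta^{-4},& k^2\ge2\vartheta,\\ 16\,(k^4-4k^2\vartheta)^{-2},& k^2<2\vartheta.\end{cases}
\end{equation}
For $\nu\ge\cI(\vartheta)$ set
$$
\vartheta_\pm=\sqrt{\vartheta^2\pm\nu^{-1/2}},\qquad k_\pm=\sqrt{k^2-2\vartheta+2\vartheta_\pm},\qquad
Q(s)=(s^2+k_+s+\vartheta_+)(s^2+k_-s+\vartheta_-).
$$
Then $Q(s)Q(-s)=P(s)P(-s)-1/\nu$. Hence a symmetric $4\times4$ matrix $\Pi=\Pi_\nu$ is defined by
\begin{equation}\label{Pi}
P(s)P(t)-\frac1\nu=Q(s)Q(t)+(s+t)\sum_{i,j=0}^3\Pi_{ij}s^it^j .
\end{equation}
Write $Q(s)=s^4+\sum_{j=0}^3q_js^j$. Let $F=F_\nu$ be the companion matrix, with ones above the diagonal and last row $-(q_0,q_1,q_2,q_3)$. Let $b=(0,0,0,1)^*$, where $*$ denotes transposition.

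For $\nu>\cI(\vartheta)$ the zeros of $Q$ have negative real parts. We may then put $b_\pm=(-F)^{\pm\alpha}b$, with principal powers, and define $\Sigma=\Sigma_{H,\nu}$ as the unique solution of the Lyapunov equation
\begin{equation}\label{Sigma}
F\Sigma+\Sigma F^*=bb^*-\frac{b_+b_-^*+b_-b_+^*}{2\sin\pi H}.
\end{equation}
We shall see that $\Pi$ and $\Sigma$ are positive semidefinite. Let
$$
\rho_H(\nu)=\text{the largest eigenvalue of }\Pi_\nu\Sigma_{H,\nu}.
$$

\begin{thm}\label{thm:main}
For every $H\in(0,1)$, the ratio $\cJ_T(\vartheta)/T$ increases to a limit $\Lambda_H(\vartheta)$ as $T\to\infty$, locally uniformly in $\vartheta$. This limit has the following properties.
\begin{enumerate}
\item[(i)] $\cI(\vartheta)\le\Lambda_H(\vartheta)\le\cI(\vartheta)/\sin^2\pi H$ and $\Lambda_H=\Lambda_{1-H}$. The map $H\mapsto\Lambda_H(\vartheta)$ is continuous and nondecreasing on $[\frac12,1)$.

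\item[(ii)] For every $\nu>\cI(\vartheta)$,
\begin{equation}\label{sign}
\operatorname{sign}\big(\Lambda_H(\vartheta)-\nu\big)=\operatorname{sign}\big(\rho_H(\nu)-1\big).
\end{equation}
Thus the equation $\rho_H(\nu)=1$ has at most one root $\nu>\cI(\vartheta)$. If the root exists, it is $\Lambda_H(\vartheta)$. Otherwise $\Lambda_H(\vartheta)=\cI(\vartheta)$.

\item[(iii)] Suppose that $\Lambda_H(\vartheta)>\cI(\vartheta)$ and take $\nu=\Lambda_H(\vartheta)$. Let $\eta\in\R^4\setminus\{0\}$ satisfy $\Pi\Sigma\eta=\eta$, let $h$ have Laplace transform $P/Q-1$, and put
\begin{equation}\label{uopt}
r(t)=\int_0^\infty(t+s)^{2H-2}\,\eta^*e^{Fs}b_+\,ds,\qquad u_\star(t)=r(t)+\int_0^th(t-s)r(s)\,ds .
\end{equation}
The normalized form $f_\star$ of $u_\star$ is a nonzero element of $L^2(\R_+)$. The input $u_{opt}=\sqrt T\,u_\star/\|f_\star\|_{L^2(\R_+)}$ belongs to $\mathcal U_T$, and $\cI_T(\vartheta,u_{opt})/T\to\Lambda_H(\vartheta)$.

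\item[(iv)] As $H\to0$ or $H\to1$,
\begin{equation}\label{blow}
\sin(\pi H)\,\Lambda_H(\vartheta)\longrightarrow\frac1{2\pi}\int_0^\infty\left(\int_0^\infty\frac{g(t+s)}{\sqrt s}\,ds\right)^2dt>0 .
\end{equation}
\end{enumerate}
\end{thm}

For example, if $k^2=4\vartheta$ then $g(t)=t^3e^{-kt/2}/6$, and the limit in \eqref{blow} is $\frac{381}{1024}\vartheta^{-4}$.

The input $u_{opt}$ is a fixed transient multiplied by $\sqrt T$. It spends a positive fraction of the energy in a bounded interval of time. The next result shows that this is the only way to exceed $\cI(\vartheta)$.

\begin{prop}\label{prop:spread}
Let $u_T\in\mathcal U_T$ have normalized forms $f_T$ with $\int_0^Rf_T^2\,dt=o(T)$ for every fixed $R$. Then
$$
\limsup_{T\to\infty}\cI_T(\vartheta,u_T)/T\le\cI(\vartheta).
$$
The ratio tends to $\cI(\vartheta)$ for $f_T=1$ if $k^2\ge2\vartheta$, and for $f_T(t)=a_T\cos\omega t$ if $k^2<2\vartheta$. Here $\omega=\sqrt{\vartheta-k^2/2}$ and $a_T$ gives equality in \eqref{constraint}.
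\end{prop}

\subsection{Case of $k^2\geq 2\vartheta$}

The choice $f=1$ is the input $u^1(t)=\kappa_H(2\lambda)^{-1/2}t^{H-1/2}$ proposed in \cite[Theorem 1]{CL}.

\begin{thm}\label{thm:case1}
Let $k^2\ge2\vartheta$. For every $H\ne\frac12$ we have $\Lambda_H(\vartheta)>\vartheta^{-4}$. Hence the input of Theorem~\ref{thm:main}(iii) is asymptotically optimal, and $u^1$ is not.
\end{thm}

\subsection{Case of $k^2<2\vartheta$}

\begin{thm}\label{thm:case2}
Let $k^2<2\vartheta$. The limit $\rho_H^0=\lim_{\nu\downarrow\cI(\vartheta)}\rho_H(\nu)$ exists. As $H$ runs over $[\frac12,1)$, it increases continuously and strictly from $0$ to $\infty$. Let $H_c\in(\frac12,1)$ be the root of $\rho^0_H=1$. Then
$$
\Lambda_H(\vartheta)=\frac{16}{(k^4-4k^2\vartheta)^2}\quad\text{if and only if}\quad 1-H_c\le H\le H_c .
$$
In this range the harmonic input of Proposition~\ref{prop:spread} is asymptotically optimal. Outside it, the input of Theorem~\ref{thm:main}(iii) is asymptotically optimal and strictly better.
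\end{thm}

\begin{rem}
Theorems~\ref{thm:case1} and \ref{thm:case2} contradict the upper bounds in \cite[Theorems 1 and 3]{CL}, for $H>\frac12$ and $H>H_c$ respectively. In \cite[Section 4.1]{CL} a determinant is written as an exponential times $C+O(1/T)$ and is then taken to be positive. The constant $C$ depends on the spectral parameter, and its sign is not examined there. We use no result of \cite{CL}.
\end{rem}

\subsection{Efficient estimation}

The optimal input depends on $\vartheta$, so we allow the input to use past observations. A \emph{feedback design} is a normalized input $f$ which is a progressively measurable functional of the observation and satisfies \eqref{constraint} on every path.

\begin{thm}\label{thm:est}
Let $H\in(0,1)$ and let $\K\subset(0,\infty)$ be a compact interval of positive length.
\begin{enumerate}
\item[(i)] For any feedback designs and any estimators $\widetilde\vartheta_T$,
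$$
\liminf_{T\to\infty}\ \sup_{\vartheta\in\K}\cJ_T(\vartheta)\,\Es_\vartheta(\widetilde\vartheta_T-\vartheta)^2\ge1 .
$$
\item[(ii)] For the two-stage design \eqref{design} and the estimator \eqref{onestep}, there are variables $\zeta_T$, standard Gaussian under $\Pro_\vartheta$, such that for every $n\geq1$
$$
\lim_{T\to\infty}\ \sup_{\vartheta\in\K}\Es_\vartheta\left|\sqrt T(\widehat\vartheta_T-\vartheta)-\Lambda_H(\vartheta)^{-1/2}\zeta_T\right|^n=0 .
$$
In particular $\widehat\vartheta_T$ is uniformly asymptotically normal with variance $1/\Lambda_H(\vartheta)$, its moments converge, and \eqref{asymp} holds.
\end{enumerate}
\end{thm}

Whenever $\Lambda_H(\vartheta)>\cI(\vartheta)$, this variance is strictly smaller than the variance $1/\cI(\vartheta)$ of the estimators in \cite{CL}. By \eqref{blow}, the ratio of the two variances tends to $0$ as $H\to1$.

\section{Preliminary Results}

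We write $L^2=L^2(\R_+)$, with product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $D=d/dt$. Functions on $[0,T]$ are extended by zero. An operator is \emph{causal} if, for every $T$, its output on $[0,T]$ depends only on its input on $[0,T]$. A bounded causal operator also acts on locally square integrable functions.

\subsection{Transformation of The Model}

We use the following classical facts, valid for all $H\in(0,1)$ (see \cite{NVV}). The process $N_t=\int_0^tk_H(t,s)dV^H_s$ is a Gaussian martingale with variance $w_H$. The Brownian motion $W_t=\int_0^t(w_H')^{-1/2}dN$ generates the same filtration as $V^H$. Moreover $V_t^H=\int_0^tz_H(t,s)dW_s$ for a deterministic kernel with $z_H(t,\cdot)\in L^2[0,t]$, and the same kernel inverts \eqref{utof}:
\begin{equation}\label{ftou}
\int_0^tu(s)\,ds=\int_0^tz_H(t,s)f(s)\,ds .
\end{equation}
Formula \eqref{ftou} defines the input for every $f\in L^2$. If $H<\frac12$, the input may exist only through this primitive, which is enough for \eqref{model}. If $X_\vartheta$ is the normalized form of the signal $x$, then observing $Y$ is equivalent to observing
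\begin{equation}\label{Z}
dZ_t=X_\vartheta(t)\,dt+dW_t,\qquad Z_0=0 .
\end{equation}

The map $u\mapsto f$ does not commute with convolutions, but the Riemann--Liouville integral
$$
I^{a}y(t)=\frac1{\Gamma(a)}\int_0^t(t-s)^{a-1}y(s)\,ds
$$
does. The first lemma compares the two. It involves the Carleman operator $\Car$, a function $m$ and a constant $\gamma$:
$$
\Car y(t)=\frac1\pi\int_0^\infty\frac{y(s)}{t+s}\,ds,\qquad
m(z)=\frac{\Gamma(z)^2}{\Gamma(z+\alpha)\Gamma(z-\alpha)},\qquad
\gamma=\frac{\kappa_H}{\sqrt{2\lambda}\,\Gamma(1-\alpha)} .
$$

\begin{lmm}\label{lem:S}
There is a bounded real causal operator $S$ on $L^2$, with a bounded causal inverse, such that:
\begin{enumerate}
\item[(a)] $S$ commutes with dilations, and $St^n=m(n+1)t^n$ for $n=0,1,2,\dots$;
\item[(b)] for $y\in L^2$, the input with primitive $\gamma I^{1+\alpha}y$ has normalized form $Sy$;
\item[(c)] $\langle Sy,Sz\rangle=\langle y,z\rangle-c^2\langle \Car y,\Car z\rangle$, and $\Car$ is self-adjoint with $\|\Car\|=1$;
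\item[(d)] for real $\omega\ne0$, $\|(S^{\pm1}-\Id)(e^{i\omega t}\one_{[0,T]})\|=o(\sqrt T)$.
\end{enumerate}
\end{lmm}

We put $[y,z]=\langle Sy,Sz\rangle$ and $\|y\|_H=\|Sy\|$. By (c),
\begin{equation}\label{equiv}
\sigma\|y\|\le\|y\|_H\le\|y\| .
\end{equation}

\subsection{Likelihood function and the Fisher information}

Let $A_\vartheta$ be the causal convolution on $L^2$ with transfer function $1/p$, and let $G=A_\vartheta^2$ be the convolution with $g$. We have $A_\vartheta-A_\theta=(\theta-\vartheta)A_\vartheta A_\theta$. So $\vartheta\mapsto A_\vartheta$ is smooth in operator norm, with derivative $-G$.

Given $f$, let $y=S^{-1}f$. The primitive of $x$ is $A_\vartheta(\gamma I^{1+\alpha}y)=\gamma I^{1+\alpha}A_\vartheta y$. By Lemma~\ref{lem:S}(b),
\begin{equation}\label{X}
X_\vartheta=SA_\vartheta S^{-1}f,\qquad \dot X_\vartheta:=\partial_\vartheta X_\vartheta=-\cG_\vartheta f,\qquad\text{where }\ \cG_\vartheta=SGS^{-1}.
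\end{equation}
By the Girsanov theorem, the likelihood with respect to the Wiener measure is
\begin{equation}\label{lik}
\mathcal L(\vartheta,Z^T)=\exp\left\{\int_0^TX_\vartheta\,dZ-\frac12\int_0^TX_\vartheta^2\,dt\right\}.
\end{equation}
Therefore
\begin{equation}\label{JT}
\cI_T(\vartheta,u)=\|\one_{[0,T]}\cG_\vartheta f\|^2,\qquad \frac{\cJ_T(\vartheta)}T=\|\one_{[0,T]}\cG_\vartheta\one_{[0,T]}\|^2 .
\end{equation}
The last norm increases to $\|\cG_\vartheta\|$. On compacts it is Lipschitz in $\vartheta$, uniformly in $T$. Hence $\cJ_T/T$ increases, locally uniformly, to the locally Lipschitz function
\begin{equation}\label{Lambda}
\Lambda_H(\vartheta)=\|\cG_\vartheta\|^2=\sup_{y\neq0}\frac{\|Gy\|_H^2}{\|y\|_H^2}.
\end{equation}

\subsection{Proof of Theorems \ref{thm:main}, \ref{thm:case1} and \ref{thm:case2}}

We fix $\vartheta$ and omit it from the notation. For $\nu>\cI$, let $\Theta$ be the causal filter with transfer function $Q/P$. It is an isomorphism of $L^2$, and its inverse has transfer function $P/Q$. Define functions with values in $\R^4$ by
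$$
\phi(t)=e^{Ft}b,\qquad \psi=c\,(\Id-c^2\Car^2)^{-1}\Car\phi ,
$$
where operators and scalar products act on each component.

The supremum \eqref{Lambda} is computed with two lemmas. The first shows that integration by parts in the product $[\cdot,\cdot]$ leaves a term of rank one, even for functions with compact support. This term is the source of the additional information.

\begin{lmm}\label{lem:key}
\begin{enumerate}
\item[(a)] Let $\ell(z)=\frac c\pi\int_0^\infty z(t)\,t^{-1}dt$. For $y,z\in C_c^\infty(0,\infty)$,
$$
[Dy,z]+[y,Dz]=-\ell(y)\ell(z).
$$
\item[(b)] For $\nu>\cI$ and $y\in L^2$,
\begin{equation}\label{key}
\|y\|_H^2-\frac1\nu\|Gy\|_H^2=\|\Theta y\|_H^2-[\psi,\Theta y]^*\,\Pi\,[\psi,\Theta y].
\end{equation}
\end{enumerate}
\end{lmm}

\begin{lmm}\label{lem:mat}
\begin{enumerate}
\item[(a)] Let $z_a$ solve $P(D)z=0$ with $(z,z',z'',z''')(0)=a^*$. For $\nu\ge\cI$,
$$
a^*\Pi_\nu a=\nu^{-1}\|z_a\|^2+\|Q(D)z_a\|^2 .
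$$
In particular $\Pi_\nu$ is positive definite. Moreover $\nu\,a^*\Pi_\nu a\to\|z_a\|^2$ as $\nu\to\infty$.
\item[(b)] For $\nu>\cI$, the Gram matrix $([\psi_i,\psi_j])$ equals $\Sigma_{H,\nu}$, and
\begin{equation}\label{Sint}
\Sigma_{H,\nu}=\frac12\int_\R\mu_H(\beta)M_\nu(\beta)\,d\beta,
\end{equation}
where
$$
\mu_H(\beta)=\frac{c^2}{(\cosh^2\pi\beta-c^2)\cosh\pi\beta},\qquad
M_\nu(\beta)=(-F)^{-\frac12-i\beta}\,bb^*\,(-F^*)^{-\frac12+i\beta}.
$$
Also $\int_\R\mu_H\,d\beta=1/\sigma-1$.
\item[(c)] For $\nu>\cI$, the function $I^{1+\alpha}\psi$ is the primitive of
$$
\frac{c\,\Gamma(1-2\alpha)}\pi\int_0^\infty(t+s)^{2\alpha-1}e^{Fs}b_+\,ds .
$$
\end{enumerate}
\end{lmm}

We note a consequence of \eqref{Sint}. Let $\nu$ range over a compact subset of $(\cI,\infty]$, or of $[\cI,\infty]$ if $k^2<2\vartheta$. Here $\nu=\infty$ means $Q=P$. On such a set $F_\nu$ is continuous, and the spectrum of $-F_\nu$ stays in a compact subset of $\{\operatorname{Re}z\ge0\}\setminus\{0\}$. Cauchy's formula on a contour in $|\arg z|\le3\pi/4$ shows that $M_\nu(\beta)$ is jointly continuous and that
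\begin{equation}\label{Mbound}
\|M_\nu(\beta)\|\le Ce^{3\pi|\beta|/2}.
\end{equation}
The weight $\sigma\mu_H$ has mass $1-\sigma$, and it is at most $C_\delta\,\sigma e^{-3\pi|\beta|}$ for $|\beta|\ge\delta$. So \eqref{Sint} defines $\Sigma_{H,\nu}$ on this range of $\nu$ as a continuous function of $(H,\nu)$. Moreover, uniformly in $\nu$,
\begin{equation}\label{Slim}
\sigma\,\Sigma_{H,\nu}\longrightarrow\tfrac12a_\nu a_\nu^*\quad\text{as }H\to1,\qquad\text{where } a_\nu=(-F_\nu)^{-1/2}b\ne0 .
\end{equation}

\paragraph{Proof of Proposition \ref{prop:spread}}
The functions $f_T/\sqrt T$ tend weakly to $0$ in $L^2$. So do $y_T=S^{-1}f_T/\sqrt T$ and $\Theta y_T$, and $\|y_T\|_H\le1$. For $\nu>\cI$, \eqref{key} gives
$$
\cI_T(\vartheta,u_T)/T\le\|Gy_T\|_H^2\le\nu+\nu\,[\psi,\Theta y_T]^*\Pi[\psi,\Theta y_T]\longrightarrow\nu .
$$
Letting $\nu\downarrow\cI$ proves the upper bound.

By Lemma~\ref{lem:S}(a), $\cG1=\vartheta^{-2}+S(G1-\vartheta^{-2})/m(1)$. The last term is in $L^2$, since $g$ decays exponentially. Thus $f=1$ gives the limit $\vartheta^{-4}$.

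Now let $k^2<2\vartheta$ and $e_T=e^{i\omega t}\one_{[0,T]}$. The decay of $g$ gives $\|Ge_T-e_T/P(i\omega)\|=O(1)$. By Lemma~\ref{lem:S}(d), $\|\cG e_T-e_T/P(i\omega)\|=o(\sqrt T)$. Taking real parts, we obtain the limit $|P(i\omega)|^{-2}=\cI$. \qed

\paragraph{Proof of Theorem \ref{thm:main}}
The convergence was proved with \eqref{Lambda}.

(i) The lower bound follows from Proposition~\ref{prop:spread}. The upper bound follows from \eqref{equiv} and from $\|Gy\|^2\le\cI\|y\|^2$, which is a consequence of Plancherel's theorem. By Lemma~\ref{lem:S}(c) and \eqref{equiv}, the supremum \eqref{Lambda} depends on $H$ only through $c^2\in[0,1)$, and it does so continuously. The inequality $\Lambda_H\le\nu$ means that
$$
\nu\big(\|y\|^2-c^2\|\Car y\|^2\big)-\big(\|Gy\|^2-c^2\|\Car Gy\|^2\big)\ge0\quad\text{for all }y .
$$
The left side is affine in $c^2$, and it is nonnegative at $c=0$ when $\nu\ge\cI$. So if the inequality holds for some $c^2$, it holds for all smaller values. This proves the monotonicity.

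(ii) Consider the quadratic form \eqref{key}. Its infimum over $\|y\|_H=1$ is $1-\Lambda_H/\nu$. Let $L:(L^2,[\cdot,\cdot])\to\R^4$ be the map $z\mapsto[\psi,z]$, and let $L^\dagger$ be its adjoint. Then $LL^\dagger=\Sigma$, so the nonnegative operator $L^\dagger\Pi L$ has norm $\rho_H(\nu)$. Since $\Theta$ is onto, the infimum of the same form over $\|\Theta y\|_H=1$ is $1-\rho_H(\nu)$. The norms $\|y\|_H$ and $\|\Theta y\|_H$ are equivalent. Hence the two infima are both positive, both zero or both negative, which is \eqref{sign}.

(iii) By (i) and (ii) we have $c\ne0$ and $\rho_H(\nu)=1$, so $\eta$ exists. Put $y_\star=\Theta^{-1}(\eta^*\psi)$. Then $[\psi,\Theta y_\star]=\Sigma\eta\ne0$, so $y_\star\ne0$. At $y_\star$ the right side of \eqref{key} equals $\eta^*\Sigma\eta-\eta^*\Sigma\Pi\Sigma\eta=0$. Thus $y_\star$ attains the supremum \eqref{Lambda}.

The operator $\Theta^{-1}$ is the identity plus the convolution with $h$, and it commutes with $I^{1+\alpha}$. By Lemmas~\ref{lem:mat}(c) and \ref{lem:S}(b), $f_\star$ is a nonzero multiple of $Sy_\star$. Finally, by causality,
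$$
\cI_T(\vartheta,u_{opt})/T=\|\one_{[0,T]}\cG f_\star\|^2/\|f_\star\|^2\longrightarrow\Lambda_H .
$$

(iv) By symmetry it is enough to let $H\to1$. For fixed $\nu>\cI$, \eqref{Slim} gives $\sigma\rho_H(\nu)\to\frac12a_\nu^*\Pi_\nu a_\nu>0$. Hence $\Lambda_H\to\infty$ by \eqref{sign}.

Now take $\nu=\Lambda_H$. Since $\rho_H(\nu)=1$, the number $\sigma\Lambda_H$ is the largest eigenvalue of $(\nu\Pi_\nu)(\sigma\Sigma_{H,\nu})$. By Lemma~\ref{lem:mat}(a) and \eqref{Slim}, it tends to $\frac12\|z_{a_\infty}\|^2>0$. We have $a_\infty=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{F_\infty s}b\,ds$, and the first component of $e^{F_\infty t}b$ is $g(t)$. So $z_{a_\infty}(t)=\pi^{-1/2}\int_0^\infty g(t+s)s^{-1/2}ds$, which gives \eqref{blow}. \qed

\paragraph{Proof of Theorem \ref{thm:case1}}
Take $\chi\in C_c^\infty(0,\infty)$, nonnegative and not identically zero. Since $c\ne0$, we have $\ell(\chi)\ne0$. Let $z_R(t)=\chi(t/R)$ and $y_R=P(D)z_R$, so that $Gy_R=z_R$. As $S$ commutes with dilations, $R^{-1}\|Gy_R\|_H^2=\|\chi\|_H^2$.

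We have $P(s)=\vartheta^2+2k\vartheta s+O(s^2)$, and Lemma~\ref{lem:key}(a) gives $2[D\chi,\chi]=-\ell(\chi)^2$. Therefore
$$
R^{-1}\|y_R\|_H^2=\|P(D/R)\chi\|_H^2=\vartheta^4\|\chi\|_H^2-\frac{2k\vartheta^3}{R}\,\ell(\chi)^2+O(R^{-2}).
$$
For large $R$ we get $\|Gy_R\|_H^2>\vartheta^{-4}\|y_R\|_H^2$, and so $\Lambda_H>\vartheta^{-4}$. The other assertions follow from Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:spread}. \qed

\paragraph{Proof of Theorem \ref{thm:case2}}
By the continuity noted after \eqref{Mbound}, $\rho_H^0$ exists and is continuous in $H$. It is the largest eigenvalue of $\Pi_\cI\Sigma_{H,\cI}$, with $\Sigma_{H,\cI}$ given by \eqref{Sint}. It vanishes at $H=\frac12$. Since $\Pi_\cI$ is positive definite, \eqref{Slim} shows that it tends to $\infty$ as $H\to1$.

The matrices $M_\cI(\beta)$ are Hermitian, positive semidefinite and nonzero, and $\mu_H/c^2$ increases with $c^2$. Hence $\rho_H^0/c^2$ is positive and nondecreasing in $c^2$. So $\rho^0_H$ is strictly increasing on $[\frac12,1)$.

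If $H>H_c$, then $\rho_H(\nu)>1$ for some $\nu>\cI$, and $\Lambda_H>\nu$ by \eqref{sign}. If $\frac12\le H<H_c$, then $\rho_H(\nu)<1$ for all $\nu>\cI$ close to $\cI$, and $\Lambda_H=\cI$. The case $H=H_c$ follows by continuity, and the case $H<\frac12$ by symmetry. The optimal inputs are given by Proposition~\ref{prop:spread} and Theorem~\ref{thm:main}(iii). \qed

\begin{rem}\label{rem:general}
The proof of Theorem~\ref{thm:main}(i)--(iii) applies to systems of any order. Suppose that the derivative of the transfer function in $\vartheta$ is $\pm q/P$, where $P$ is a real monic polynomial with zeros in the open left half-plane and $q\ne0$ is real of smaller degree. Put $\cI=\max_\omega|q(i\omega)/P(i\omega)|^2$. Let $Q$ be the monic stable factor of $P(s)P(-s)-q(s)q(-s)/\nu$, and replace $1/\nu$ by $q(s)q(t)/\nu$ in \eqref{Pi}. In Section 4, $q(D)z$ then replaces $z$ in the terms multiplied by $1/\nu$.

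This gives an independent check. For $P(s)=s+\vartheta$ and $q=1$ we find $Q(s)=s+\varphi$ with $\varphi^2=\vartheta^2-1/\nu$, and then $\Pi=\vartheta-\varphi$ and $\Sigma=(1-\sigma)/(2\sigma\varphi)$. The equation $\Pi\Sigma=1$ yields
$$
\Lambda_H=\frac1{\vartheta^2(1-\delta_H^2)},\qquad\delta_H=\frac{1-\sin\pi H}{1+\sin\pi H}.
$$
The number $1/(2\Lambda_H)$ is the endpoint $a_H$ which was obtained with Bessel functions in \cite[(2.7)]{BCS}.
\end{rem}

\subsection{Proof of Theorem \ref{thm:est}}

In this subsection, constants and remainders are uniform in $\vartheta\in\K$.

\subsubsection{Lower Bound}

For a feedback design, \eqref{X} holds on each path, and $X_\vartheta$ is adapted by causality. The $L^2[0,T]$ norms of $X_\vartheta$ and of its derivatives in $\vartheta$ are bounded by deterministic constants. Hence the likelihood is still \eqref{lik}, and by the stochastic Fubini theorem it has a version which is absolutely continuous in $\vartheta$. The score $\int_0^T\dot X_\vartheta\,dW$ is centered, and its variance satisfies
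$$
i_T(\vartheta)=\Es_\vartheta\|\one_{[0,T]}\cG_\vartheta f\|^2\le\cJ_T(\vartheta).
$$

Let $J\subset\K$ be an interval and $\varpi$ a smooth probability density on $J$ which vanishes at the endpoints and has finite information $C_J=\int\varpi'^2/\varpi$. The van Trees inequality \cite{GL} states that
$$
\int_J\Es_\vartheta(\widetilde\vartheta_T-\vartheta)^2\varpi(\vartheta)\,d\vartheta\ge\left(\int_Ji_T(\vartheta)\varpi(\vartheta)\,d\vartheta+C_J\right)^{-1}.
$$
It follows that
$$
\sup_{\vartheta\in\K}\cJ_T(\vartheta)\Es_\vartheta(\widetilde\vartheta_T-\vartheta)^2\ge\frac{\min_J\cJ_T}{\max_J\cJ_T+C_J}\longrightarrow\frac{\min_J\Lambda_H}{\max_J\Lambda_H}.
$$
Shrinking $J$ to a point proves (i).

\subsubsection{Small Interval Estimator}

Let $\tau=T^{-1/20}$ and take $f=\sqrt T$ on $[0,\tau]$. Then $Z_\tau=U(\vartheta)+W_\tau$, where $U(\vartheta)=\int_0^\tau X_\vartheta\,dt$. We have $G1(t)=t^4/24+O(t^5)$ near $0$. We apply Lemma~\ref{lem:S}(a) to the main term. For the remainder we use the Cauchy--Schwarz inequality and the fact that $S$ is a causal contraction. This gives
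$$
U'(\vartheta)=-\frac{\sqrt T}{m(1)}\int_0^\tau SG1\,dt=-\frac{\sqrt T}{m(1)}\left(\frac{m(5)}{120}\tau^5+O(\tau^6)\right).
$$
For large $T$ the function $U$ is thus strictly decreasing on $\K$. Let $\overline\vartheta$ be the point of $\K$ which minimizes $|Z_\tau-U(\cdot)|$. Then $|U(\overline\vartheta)-U(\vartheta)|\le|W_\tau|$. So for every $n\geq1$,
\begin{equation}\label{prelim}
\big(\Es_\vartheta|\overline\vartheta-\vartheta|^n\big)^{1/n}\le C_nT^{-1/2}\tau^{-9/2}=C_nT^{-11/40}.
\end{equation}

\subsubsection{Long Time Estimation}

For $\theta\in\K$, take the function $f_\star$ of Theorem~\ref{thm:main}(iii) if $\Lambda_H(\theta)>\cI(\theta)$, and the constant or harmonic function of Proposition~\ref{prop:spread} otherwise. Restrict it to $(\tau,T]$, rescale it to norm one, and call the result $\varphi^0_{T,\theta}$. Since $\tau\to0$, we have $\|\one_{[0,T]}\cG_\theta\varphi^0_{T,\theta}\|^2\to\Lambda_H(\theta)$ for each fixed $\theta$.

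To make this uniform, choose a finite $(1/j)$-net of $\K$ for each $j$. Choose $T_j\uparrow\infty$ such that the error is at most $1/j$ on this net for $T\ge T_j$. For $T_j\le T<T_{j+1}$, put $\varphi_{T,\theta}=\varphi^0_{T,\theta'}$, where $\theta'$ is the net point nearest to $\theta$ (the smaller one in case of a tie). Since $\cG_\theta$ is Lipschitz in $\theta$,
\begin{equation}\label{unif}
\sup_{\theta\in\K}\left|\,\|\one_{[0,T]}\cG_\theta\varphi_{T,\theta}\|^2-\Lambda_H(\theta)\right|\longrightarrow0 .
\end{equation}

The two-stage design is
\begin{equation}\label{design}
f=\sqrt T\,\one_{[0,\tau]}+\sqrt{T(1-\tau)}\,\varphi_{T,\overline\vartheta}.
\end{equation}
Its energy is exactly $T$. With this $f$ held fixed in \eqref{X}, one Newton--Raphson step gives the estimator
\begin{equation}\label{onestep}
\widehat\vartheta_T=\overline\vartheta+\frac1{\Delta_T}\int_\tau^T\dot X_{\overline\vartheta}\,\big(dZ_t-X_{\overline\vartheta}\,dt\big),\qquad \Delta_T=\int_\tau^T\dot X_{\overline\vartheta}^2\,dt .
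\end{equation}
The first term of \eqref{design} has norm $o(\sqrt T)$, and $\cG_\theta\varphi_{T,\theta}$ vanishes on $[0,\tau]$. So \eqref{unif} gives $\Delta_T/T=\Lambda_H(\overline\vartheta)+o(1)$, uniformly over the paths. In particular $\Delta_T/T$ is bounded away from zero for large $T$.

By \eqref{Z}, we have $\widehat\vartheta_T-\vartheta=\Delta_T^{-1/2}\zeta_T+R_T$, where
$$
\zeta_T=\frac1{\sqrt{\Delta_T}}\int_\tau^T\dot X_{\overline\vartheta}\,dW,\qquad
R_T=\frac1{\Delta_T}\int_\tau^T\dot X_{\overline\vartheta}\left(X_\vartheta-X_{\overline\vartheta}-(\vartheta-\overline\vartheta)\dot X_{\overline\vartheta}\right)dt .
$$
The integrand of $\zeta_T$ is determined by the observation up to time $\tau$. Hence $\zeta_T$ is standard Gaussian. Taylor's formula for $A_\vartheta$ and the Cauchy--Schwarz inequality give
$$
|R_T|\le C\Delta_T^{-1/2}\|f\|\,(\overline\vartheta-\vartheta)^2\le C'(\overline\vartheta-\vartheta)^2 .
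$$
By \eqref{prelim}, $\sqrt T R_T=O(T^{-1/20})$ in every $L^n(\Pro_\vartheta)$. By \eqref{prelim} and the Lipschitz property of $\Lambda_H$, we also have $\sqrt{T/\Delta_T}\to\Lambda_H(\vartheta)^{-1/2}$ in every $L^n(\Pro_\vartheta)$. This proves the limit in (ii). Since $\cJ_T/T\to\Lambda_H$ uniformly on $\K$, \eqref{asymp} follows. \qed

\section{Proof of Lemmas \ref{lem:S}, \ref{lem:key} and \ref{lem:mat}}

We use the Mellin transform $\cM y(\xi)=\int_0^\infty t^{\xi-1}y(t)\,dt$ on the line $\xi=\frac12+i\beta$, $\beta\in\R$. It satisfies
$$
\langle y,z\rangle=\frac1{2\pi}\int_\R\cM y\,\overline{\cM z}\,d\beta .
$$
Since $\int_0^\infty t^{\xi-1}(t+s)^{-1}dt=\pi s^{\xi-1}/\sin\pi\xi$, the operator $\Car$ has the multiplier $1/\sin\pi\xi=1/\cosh\pi\beta$. Thus it is self-adjoint with norm one. Note also that $c^2=\sin^2\pi\alpha$ and $\sigma=\cos\pi\alpha$, so that
\begin{equation}\label{trig}
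\sin\pi(\xi+\alpha)\,\sin\pi(\xi-\alpha)=\cosh^2\pi\beta-c^2 .
\end{equation}

\subsection{Mellin Transform Proof of Lemma \ref{lem:S}}

Since $|\alpha|<\frac12$, the function $m$ is holomorphic and has no zero in a neighbourhood of $\{\operatorname{Re}z\ge\frac12\}$. By Stirling's formula it tends to $1$ at infinity in this half-plane. Define $S$ by
$$
\cM(Sy)(\xi)=m(1-\xi)\,\cM y(\xi).
$$
Then $S$ and $S^{-1}$ are bounded and real, and they commute with dilations.

The unitary map $y\mapsto e^{s/2}y(e^s)$, $s\in\R$, turns $S^{\pm1}$ into the translation invariant operators on $L^2(\R)$ with transfer functions $m(\frac12+z)^{\pm1}$. These are bounded and holomorphic for $\operatorname{Re}z>0$. By the Paley--Wiener theorem, $S$ and $S^{-1}$ are causal.

(a) The function $t^n\one_{[0,1]}$ becomes $e^{z_0s}\one_{\{s<0\}}$ with $z_0=n+\frac12$. Its two-sided Laplace transform is $1/(z_0-z)$. The function
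$$
\frac{m(\frac12+z)-m(\frac12+z_0)}{z_0-z}
$$
belongs to the Hardy space $H^2$ of the right half-plane, so it is the transform of a function supported in $\{s\geq0\}$. Thus $St^n=m(n+1)t^n$ on $[0,1]$. By dilation this holds on $\R_+$.

(b) By \eqref{ftou}, we must show that $\gamma I^{1+\alpha}y(t)=\int_0^tz_H(t,s)Sy(s)\,ds$ for each $t$. Both sides are continuous linear functionals of the restriction of $y$ to $[0,t]$, in the $L^2$ norm. So it is enough to take $y(s)=s^n$. The input is then $u(t)=\gamma\, n!\,t^{n+\alpha}/\Gamma(n+1+\alpha)$, and the Beta integral gives
$$
\frac d{dt}\int_0^tk_H(t,s)u(s)\,ds=\frac{\gamma\,\Gamma(1-\alpha)}{\kappa_H}\,m(n+1)\,t^{n-\alpha}.
$$
Multiplying by $w_H'(t)^{-1/2}=\sqrt{2\lambda}\,t^\alpha$, we find $f=m(n+1)t^n=Sy$.

(c) On the line we have $\bar\xi=1-\xi$. The reflection formula and \eqref{trig} give
$$
|m(1-\xi)|^2=m(\xi)m(1-\xi)=\frac{\sin\pi(\xi+\alpha)\sin\pi(\xi-\alpha)}{\sin^2\pi\xi}=1-\frac{c^2}{\cosh^2\pi\beta}.
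$$
This is the multiplier of $\Id-c^2\Car^2$.

(d) By dilation, we must show that $\|(S^{\pm1}-\Id)(e^{i\omega Tt}\one_{[0,1]})\|\to0$. The Mellin transform of $e^{i\omega Tt}\one_{[0,1]}$ is bounded by $2$, and its $L^2$ norm does not depend on $T$. By the Riemann--Lebesgue lemma it tends to $0$ for each $\beta$. The multiplier $m(1-\xi)^{\pm1}-1$ is bounded and tends to $0$ as $|\beta|\to\infty$. So large $|\beta|$ contribute little, uniformly in $T$, and dominated convergence applies on bounded sets. \qed

\subsection{Proof of Lemma \ref{lem:key}}

(a) For $z\in C_c^\infty(0,\infty)$, the function $\Car z$ is smooth on $[0,\infty)$ and tends to $0$ at infinity, and $\ell(z)=c\,\Car z(0)$. Integration by parts gives $\Car Dz=-D\Car z$. We also have $\langle Dy,z\rangle+\langle y,Dz\rangle=0$. By Lemma~\ref{lem:S}(c),
$$
[Dy,z]+[y,Dz]=c^2\int_0^\infty D(\Car y\cdot\Car z)\,dt=-\ell(y)\ell(z).
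$$

(b) The operator $P(D)$ is an isomorphism from the Sobolev space $H_0^4(\R_+)$ onto $L^2$, with inverse $G$. Both sides of \eqref{key} are continuous in $y$. So we may take $y=P(D)z$ with $z\in C_c^\infty(0,\infty)$. Then $Gy=z$ and $\Theta y=Q(D)z$.

Apply to \eqref{Pi} the linear map which sends $s^it^j$ to $[D^iz,D^jz]$. By (a), it sends $(s+t)s^it^j$ to $-\ell(D^iz)\ell(D^jz)$. Hence
$$
\|y\|_H^2-\frac1\nu\|Gy\|_H^2=\|\Theta y\|_H^2-\sum_{i,j=0}^3\Pi_{ij}\,\ell(D^iz)\,\ell(D^jz).
$$
The vector $\mathbf z=(z,z',z'',z''')^*$ solves $\mathbf z'=F\mathbf z+b\,\Theta y$ with $\mathbf z(0)=0$. So it is the convolution of $\phi$ with $\Theta y$. By Fubini's theorem and Lemma~\ref{lem:S}(c),
$$
\ell(\mathbf z)=\frac c\pi\int_0^\infty\!\!\int_0^\infty\frac{\phi(t)\,\Theta y(s)}{t+s}\,dt\,ds=c\,\langle\Car\phi,\Theta y\rangle=[\psi,\Theta y].
$$
This proves \eqref{key}. \qed

\subsection{Proof of Lemma \ref{lem:mat}}

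(a) Apply to \eqref{Pi} the linear map which sends $s^it^j$ to $\langle D^iz_a,D^jz_a\rangle$. Since $z_a$ decays exponentially, it sends $(s+t)s^it^j$ to $-D^iz_a(0)\,D^jz_a(0)$. As $P(D)z_a=0$, we obtain
$$
-\nu^{-1}\|z_a\|^2=\|Q(D)z_a\|^2-a^*\Pi a,
$$
which is the stated formula. The coefficients of $Q$ are even analytic functions of $\nu^{-1/2}$ near $0$, so $Q-P=O(1/\nu)$. Therefore $\|Q(D)z_a\|^2=O(\nu^{-2})$, and the limit follows.

(b) Put $B=-F$. Then $\cM\phi(\xi)=\Gamma(\xi)B^{-\xi}b$, and $|\Gamma(\xi)|^2=\pi/\cosh\pi\beta$. Also
$$
[\psi_i,\psi_j]=\big\langle c^2\Car^2(\Id-c^2\Car^2)^{-1}\phi_i,\phi_j\big\rangle .
$$
By Plancherel's formula, the Gram matrix is the right side of \eqref{Sint}. Call it $\widetilde\Sigma$. It remains to show that $\widetilde\Sigma$ solves \eqref{Sigma}.

We have the decomposition
$$
\mu_H(\beta)=\frac1{2\sigma}\left(\frac1{\cosh\pi(\beta+i\alpha)}+\frac1{\cosh\pi(\beta-i\alpha)}\right)-\frac1{\cosh\pi\beta}.
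$$
Recall that $\int_\R e^{i\beta s}(\cosh\pi\beta)^{-1}d\beta=1/\cosh(s/2)$. We may shift the contour by $\pm i\alpha$, because $|\alpha|<\frac12$. This gives
$$
\int_\R\mu_H(\beta)e^{i\beta s}d\beta=\frac1{\cosh(s/2)}\left(\frac{\cosh\alpha s}\sigma-1\right),\qquad s\in\R .
$$
The value at $s=0$ is the stated mass of $\mu_H$. Taking $s=\log(z_2/z_1)$ with $z_1,z_2>0$, we get
$$
\frac{z_1+z_2}2\int_\R\mu_H(\beta)\,z_1^{-\frac12-i\beta}z_2^{-\frac12+i\beta}\,d\beta=\frac{z_1^\alpha z_2^{-\alpha}+z_1^{-\alpha}z_2^\alpha}{2\sigma}-1 .
$$
Both sides are holomorphic for $\operatorname{Re}z_1,\operatorname{Re}z_2>0$, so the identity holds there. Multiply it by $(z_1-B)^{-1}bb^*(z_2-B^*)^{-1}$ and integrate in each variable around the spectrum of $B$. The result is
$$
B\widetilde\Sigma+\widetilde\Sigma B^*=\frac{b_+b_-^*+b_-b_+^*}{2\sigma}-bb^*,
$$
which is \eqref{Sigma}.

(c) By \eqref{trig},
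$$
\cM\psi(\xi)=\frac{c\,\Gamma(\xi)\sin\pi\xi}{\sin\pi(\xi+\alpha)\sin\pi(\xi-\alpha)}\,B^{-\xi}b .
$$
By the Beta integral, $t^{-1-\alpha}I^{1+\alpha}$ is a bounded operator on $L^2$ with multiplier $\Gamma(1-\xi)/\Gamma(2+\alpha-\xi)$. Using the reflection formula twice, we obtain
\begin{equation}\label{M1}
\cM\big(t^{-1-\alpha}I^{1+\alpha}\psi\big)(\xi)=\frac{c\,\Gamma(\xi-\alpha)}{(1+\alpha-\xi)\sin\pi(\xi+\alpha)}\,B^{-\xi}b .
\end{equation}

Now let $\mathbf r(t)=\int_0^\infty(t+s)^{2\alpha-1}e^{Fs}b_+\,ds$. The following integrals converge absolutely, because $\operatorname{Re}\xi=\frac12$ and $|\alpha|<\frac12$:
$$
\cM(t^{-\alpha}\mathbf r)(\xi)=\frac{\Gamma(\xi-\alpha)\Gamma(1-\alpha-\xi)}{\Gamma(1-2\alpha)}\int_0^\infty s^{\xi+\alpha-1}e^{Fs}b_+\,ds
=\frac{\pi\,\Gamma(\xi-\alpha)}{\Gamma(1-2\alpha)\sin\pi(\xi+\alpha)}\,B^{-\xi}b .
$$
By Fubini's theorem,
$$
\cM\Big(t^{-1-\alpha}\int_0^t\mathbf r\,ds\Big)(\xi)=\frac{\cM(t^{-\alpha}\mathbf r)(\xi)}{1+\alpha-\xi}.
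$$
Comparison with \eqref{M1} gives $I^{1+\alpha}\psi(t)=\pi^{-1}c\,\Gamma(1-2\alpha)\int_0^t\mathbf r\,ds$. \qed

\end{document}
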